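\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Uc}{\mathcal{U}}

\title{Counting the step-sizes at which Hamiltonian Monte Carlo fails to be irreducible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how, and how often, Hamiltonian Monte Carlo with $T$ leapfrog steps of size $h$ can fail to be irreducible. Consider any target on $\R^d$ whose log-density has an $L$-Lipschitz gradient. We prove that the chain is irreducible and aperiodic unless some starting point is confined forever to two hyperplanes. Among the step-sizes with $hT\sqrt L\le\tau$, this happens for at most $d\lceil 8\tau e^{6\tau}\rceil$. For large $T$, and for the exact Hamiltonian flow, the bound improves to $d\lfloor\tau/\pi\rfloor$, and Gaussian targets show that this is sharp. No convexity, symmetry, analyticity or tail condition is assumed. In addition, choosing at random between any two sufficiently close step-sizes always gives an irreducible chain.
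\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) \cite{duane,neal} is a standard sampler in Bayesian machine learning. Each iteration draws a Gaussian momentum, takes $T$ leapfrog steps of size $h$, and accepts or rejects the end point. The target is invariant for all $h$ and $T$, but the chain need not converge to it. For a Gaussian target and certain step-sizes, one coordinate returns to its initial value for every momentum \cite{mackenzie,neal}. The proposal map then sends the whole momentum space into a null set.

One remedy is to randomize the length of the trajectory \cite{mackenzie}. Irreducibility was proved in \cite{livingstone} when $T=1$ has positive probability, and in \cite{rhmc} for the exact flow with exponentially distributed durations. Another is to select the length dynamically, as in the No-U-Turn Sampler \cite{nuts}, whose convergence is studied in \cite{dgksv,gruffaz}.

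Less is known about the basic algorithm, in which $h$ and $T$ are fixed. In \cite{cances}, the least action principle was used to prove irreducibility for potentials that are bounded above, a condition suited to compact state spaces.

\textbf{Contributions of this work.}
The closest results are those of \cite{dms,dgksv}, for potentials $U$ with $L$-Lipschitz gradient. In \cite{dms}, it was shown that HMC is irreducible and aperiodic, and that compact sets are small, in two cases. Either $|\nabla U(q)|=O(|q|^\beta)$ with $\beta<1$, or the step-size obeys a restriction that forces $hT\sqrt L\le1$. In \cite{dgksv}, the restriction was relaxed, for $C^2$ potentials, to $h^2L<2-2\cos(\pi/T)$. This is the first Gaussian resonance, and it implies $hT\sqrt L<\pi$. Past this threshold, \cite{dgksv} proves ergodicity for almost every $h$ when the target is a perturbation of a Gaussian.

This leaves open what happens for a general potential when $hT\sqrt L>\pi$. That regime is the relevant one for ill-conditioned targets, since a trajectory that crosses the widest direction oscillates many times in the narrowest. We answer the question assuming only a Lipschitz gradient. Confinement to two hyperplanes is the only obstruction to irreducibility (Theorem~\ref{thm:dichotomy}). It occurs for finitely many step-sizes in any bounded range, and their number is at most linear in $d$ (Theorem~\ref{thm:count}). When the trajectory is finely discretized, no target has more of them than the worst Gaussian (Theorem~\ref{thm:sharp}). Two nearby step-sizes suffice to remove the obstruction (Corollary~\ref{cor:two}). The irreducibility results also hold without the Metropolis correction.

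\section{Overview and Examples}

Let $\rho(dq)\propto e^{-U(q)}dq$ be a probability measure on $\R^d$. Throughout, $U\in C^1(\R^d)$ and $\nabla U$ is $L$-Lipschitz. From $(q_0,p_0)=(x,p)$, the leapfrog method computes
\begin{align*}
p_{j+1/2}&=p_j-\tfrac h2\nabla U(q_j),\\
q_{j+1}&=q_j+h\,p_{j+1/2},\\
p_{j+1}&=p_{j+1/2}-\tfrac h2\nabla U(q_{j+1}).
\end{align*}
The positions satisfy
\begin{equation}\label{eq:verlet}
q_{j+1}-2q_j+q_{j-1}=-h^2\nabla U(q_j).
\end{equation}
Fix $T\ge1$ and write $\Phi_h(x,p)=(Q_h(x,p),P_h(x,p)):=(q_T,p_T)$. We omit $h$ when it is fixed. With $H(q,p)=U(q)+|p|^2/2$ and $\gamma$ the standard Gaussian measure, the accepted moves are described by
$$A(x,E):=\int \mathbf 1_E(Q(x,p))\,\min\{1,e^{H(x,p)-H(\Phi(x,p))}\}\,\gamma(dp).$$
The \textit{Metropolized chain} has kernel $A(x,\cdot)+(1-A(x,\R^d))\delta_x$, and the \textit{unadjusted chain} accepts every proposal. Both kernels dominate $A$. The measure $\rho(dx)A(x,dy)$ is symmetric, so the Metropolized chain preserves $\rho$ \cite{neal}.

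The position after $n$ accepted moves with momenta $\omega\in(\R^d)^n$ is given by
$$X_0(x)=x,\qquad X_{n+1}(x;\omega,p)=Q(X_n(x;\omega),p).$$

\begin{definition}
Let $K$ be a Markov kernel on $\R^d$.
\begin{itemize}
\item $K$ is \textit{irreducible} if $\sum_{n\ge1} K^n(x,E)>0$ for every $x$ and every Borel set $E$ of positive Lebesgue measure.
\item A set $C$ is \textit{small} if, for some $n\ge1$, the measures $K^n(x,\cdot)$ with $x\in C$ dominate a common non-zero measure.
\item The step-size $h$ is \textit{resonant} if there are a point $x$ and two affine hyperplanes whose union contains $X_n(x;\omega)$ for all $n$ and $\omega$.
\end{itemize}
\end{definition}

At a resonant step-size neither chain is irreducible. The first example gives the benchmark for our counting results.

\begin{example}\label{ex:gauss} (see \cite{mackenzie,neal})
Let $U(q)=\frac12\sum_i\lambda_i(q^{(i)})^2$ with $0<\lambda_i\le L$. If
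$$h\sqrt{\lambda_i}=2\sin\frac{k\pi}{2T},\qquad 1\le k\le T-1,$$
then \eqref{eq:verlet} gives $q_T^{(i)}=(-1)^kq_0^{(i)}$, so $h$ is resonant. Take the $\lambda_i$ distinct and close to $L$. Since $2T\sin(k\pi/2T)<k\pi$, we obtain $d\lfloor\tau/\pi\rfloor$ resonant step-sizes with $hT\sqrt L\le\tau$ whenever $T>\tau/\pi$.
\end{example}

\begin{example}
Resonance cannot be read off from a Gaussian approximation at the mode or in the tails. Let $d=1$, $h=1$, $T=3$, and
$$U'(q)=2q-F(q),\qquad F(q)=\tfrac14\big(\sqrt{9q^2+16}-5q\big).$$
The graph of $F$ is the branch of $2x^2+5xy+2y^2=2$ on which $x+y>0$. Hence $F(F(q))=q$, and $F$ is strictly decreasing. By \eqref{eq:verlet},
$$q_3=F(F(q_1)-q_0)-q_1,$$
which has the same sign as $q_0$. The chain never crosses the origin, and it stays there if it starts there. The target is analytic and strongly log-concave. Its curvature is $40/13$ at the mode and tends to $5/2$ and $4$ in the tails. The Gaussians that resonate for this $h$ and $T$ have curvature $1$ or $3$.
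\end{example}

\begin{example}\label{ex:circle}
Outside our assumptions, a trap can be curved. Let $U(q)=|q|^2/2+|q|^{-2}$ on $\R^2\setminus\{0\}$. The exact flow satisfies $\frac{d^2}{dt^2}|q|^2=4H-4|q|^2$, so $|q|$ has period $\pi$. During one period the polar angle advances by $\pi J/\sqrt{J^2+2}$, where $J$ is the angular momentum. With integration time $\pi$, the reachable set of every point is a circle.
\end{example}

In the next section, we show that a Lipschitz gradient forces traps to be flat. We then show that traps at nearby step-sizes have linearly independent normals, which bounds their number.

\section{Conditions for Irreducibility}

Replacing $q$ by $\sqrt L\,q$ and $h$ by $\sqrt L\,h$, we take $L=1$ in all proofs. We use three standard properties of the leapfrog method.

\begin{itemize}
\item[(P1)] $\Phi_h$ and $\Phi_h^{-1}$ are $e^{hT}$-Lipschitz. Indeed, $\Phi_h$ is a composition of $3T$ shears, and a shear with coefficient $a\in\{h/2,h\}$ has Lipschitz constant at most $a/2+\sqrt{1+a^2/4}\le e^{a/2}$. The same bound holds for partial compositions.
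\item[(P2)] If $\Phi(x,p)=(y,v)$, then $\Phi(y,-v)=(x,-p)$.
\item[(P3)] Along any closed Lipschitz curve in the variables $(x,p,h)$,
\begin{equation}\label{eq:loop}
\oint P\cdot dQ=\oint p\cdot dx+\oint\En\,dh,
\end{equation}
where $\En:=\frac12\sum_{j=0}^{T-1}\big(|p_{j+1/2}|^2+U(q_j)+U(q_{j+1})\big)$.
\end{itemize}
For (P3), consider the discrete action \cite{marsden}
$$S=\sum_{j=0}^{T-1}\Big(\frac{|q_{j+1}-q_j|^2}{2h}-\frac h2\big(U(q_j)+U(q_{j+1})\big)\Big),$$
a $C^1$ function of $(q_0,\dots,q_T,h)$. On trajectories its derivatives in $q_1,\dots,q_{T-1}$ vanish by \eqref{eq:verlet}, which leaves $dS=P\cdot dQ-p\cdot dx-\En\,dh$. Note also that $\oint p\cdot dq$ is continuous under uniform convergence of closed curves with bounded Lipschitz constants.

Convergence will follow from a classical result.

\begin{theorem}\label{thm:tierney}
(\cite[Theorem 1]{tierney}) If $K$ preserves $\rho$ and is irreducible and aperiodic, then $\|K^n(x,\cdot)-\rho\|_{\mathrm{TV}}\to0$ for almost every $x$.
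\end{theorem}

Call a pair $(x,\mu)$ with $\mu\ne0$ a \textit{focus} if $\mu\cdot Q(x,p)$ does not depend on $p$, and the set $\Phi(\{x\}\times\R^d)$ is invariant under translation by $(0,s\mu)$ for all $s\in\R$.

\begin{theorem}\label{thm:dichotomy}
For every $h>0$ and $T\ge1$, exactly one of the following holds.
\begin{itemize}
\item[(i)] Both chains are irreducible and aperiodic, and all compact sets are small. The Metropolized chain converges to $\rho$ in total variation from almost every starting point.
\item[(ii)] The step-size $h$ is resonant, and $\Phi_h$ has a focus.
\end{itemize}
\end{theorem}

\begin{proof}
The two alternatives exclude each other. The maps $X_n$ are Lipschitz, so for each $x$ they are differentiable at almost every $\omega$. Let $m(x)$ be the largest integer such that, for some $n\ge1$, the derivative $D_\omega X_n(x;\omega)$ has rank $m(x)$ on a set of positive measure. Maximizing this rank is a familiar device in control theory \cite{krener,jakubczyk}.

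\textit{Step 1: if $m(x)=d$ for all $x$, then (i) holds.} We begin with a local form of the topological argument of \cite{dms}. Fix $x_0$, choose $n$ and $\omega_0$ such that $J=D_\omega X_n(x_0;\omega_0)$ is onto, and let $y_0=X_n(x_0;\omega_0)$. Write $\omega=\omega_0+a+b$ with $a\perp\ker J$ and $b\in\ker J$. Choose $c_0>0$ with $|Ja|\ge2c_0|a|$. For small $r>0$, and then small $r'>0$,
$$|X_n(x;\omega)-y_0-Ja|\le c_0r\quad\text{if}\quad |a|\le r,\ \ |b|\le r',\ \ |x-x_0|\le r'.$$
Let $B$ and $B'$ be the open balls $B(x_0,r')$ and $B(y_0,c_0r)$. For such $x,b$ and any $y\in B'$, the map $a\mapsto a+J^{-1}(y-X_n(x;\omega))$ sends the ball $|a|\le r$ into itself. By Brouwer's theorem, the image of that ball under $a\mapsto X_n(x;\omega)$ contains $B'$.

A Lipschitz map increases volume by at most a constant factor. Thus the set of $a$ in the ball that are sent into a Borel set $E\subset B'$ has measure at least $c|E|$. The Gaussian density and the acceptance probabilities are bounded below on compact sets. Integrating over $b$ gives $A^n(x,\cdot)\ge c\,\rho|_{B'}$ for $x\in B$, with a new $c>0$. By the symmetry of $A$, for $x\in B$ and any $E$,
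\begin{align*}
A^{2n}(x,E)&\ge c\int_{B'}A^n(y,E)\,\rho(dy)\\
&=c\int_EA^n(y,B')\,\rho(dy)\ \ge\ c^2\rho(B')\,\rho(E\cap B).
\end{align*}
A bound of the same form holds at every multiple of $2n$.

Cover a closed ball $C$ by finitely many such balls $B$ centered in $C$, and take a common multiple of their times. Since $C$ is connected, any two of these balls are joined by a chain of overlapping ones. Repetitions make all chains equally long. Hence $A^N(x,\cdot)\ge c\,\rho|_C$ on $C$ for some $N$ and $c>0$. This proves irreducibility and the claim on compact sets.

Apply the last bound to a ball containing $C$ and $\{Q(x,p):x\in C,\,|p|\le1\}$. It shows that $A^{N'}(x,\cdot)$ and $A^{N'+1}(x,\cdot)$ both dominate a multiple of $\rho|_C$, uniformly on $C$, for some $N'$. This proves aperiodicity \cite[Section 5.4]{meyn}, and Theorem~\ref{thm:tierney} gives convergence.

\textit{Step 2: if $m:=m(x_0)<d$ for some $x_0$, then some momentum direction has no effect.} Set $W_0(x)=\R^d$. Let $W_{k+1}(x)$ be the set of $\nu\in\R^d$ such that, for all $p\in\R^d$ and $s\in\R$,
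$$Q(x,p+s\nu)=Q(x,p),\qquad P(x,p+s\nu)-P(x,p)\in W_k(Q(x,p)).$$
By induction, each $W_k(x)$ is a linear subspace and $\{(x,\nu):\nu\in W_k(x)\}$ is closed. Put $W(x)=\bigcap_kW_k(x)$. For $\nu\in W(x)$ and all $p$,
\begin{equation}\label{eq:neutral}
Q(x,p+\nu)=Q(x,p),\qquad P(x,p+\nu)-P(x,p)\in W(Q(x,p)).
\end{equation}
We will show that $W(x)\ne\{0\}$ for some $x$.

Write $X_n(\omega)=X_n(x_0;\omega)$. Let $G_n$ be the set where $DX_n$ exists and has rank $m$, and let $E_n(\omega)$ be the range of $DX_n(\omega)$. Define $\zeta(\omega,p)=(X_n(\omega),p)$ and $\eta=\Phi\circ\zeta$. At almost every point of $G_n\times\R^d$, both maps are differentiable and $DX_{n+1}$ has rank at most $m$. Fix such a point.

The range of $D\zeta$ is $E_n(\omega)\times\R^d$, which has dimension $m+d$. By (P1), $D\eta$ and $D\zeta$ have the same kernel, so $D\eta$ also has rank $m+d$. Its range lies in $E_{n+1}(\omega,p)\times\R^d$, which has dimension at most $m+d$. These two spaces are therefore equal, and $(\omega,p)\in G_{n+1}$.

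Let $\Omega((q,p),(q',p'))=p\cdot q'-p'\cdot q$. Apply \eqref{eq:loop} to the $\zeta$-image of the loop $s\mapsto(\omega,p)+\varepsilon(a\cos s+b\sin s)$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives
$$\Omega(D\eta\,a,D\eta\,b)=\Omega(D\zeta\,a,D\zeta\,b)\quad\text{for all }a,b.$$
The $\Omega$-orthogonal complement of $E\times\R^d$ is $\{0\}\times E^\perp$. Taking $a=(0,\nu)$ with $\nu\perp E_n(\omega)$, we find at $(X_n(\omega),p)$ that
\begin{equation}\label{eq:infinitesimal}
D_pQ\,\nu=0,\qquad D_pP\,\nu\in E_{n+1}(\omega,p)^\perp .
\end{equation}

We claim that $E_n(\omega)^\perp\subset W_k(X_n(\omega))$ for all $k,n$ and almost every $\omega\in G_n$. This is trivial for $k=0$. Assume it for some $k$ and all $n$. By Fubini's theorem, almost every $\omega\in G_n$ has the following property, with $x=X_n(\omega)$: for almost every $p$, \eqref{eq:infinitesimal} holds and $E_{n+1}(\omega,p)^\perp\subset W_k(Q(x,p))$. Fix such an $\omega$ and any $\nu\perp E_n(\omega)$. Along almost every line $s\mapsto p+s\nu$, the function $Q$ is then constant, and the derivative of $P$ lies almost everywhere in the fixed subspace $W_k(Q(x,p))$. Integration gives the conditions defining $W_{k+1}(x)$ for almost every $p$, and closedness gives them for all $p$. This proves the claim. Some $G_n$ has positive measure and $m<d$, so there are $x$ and $\nu\neq0$ with $\nu\in W(x)$.

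\textit{Step 3: such a direction produces (ii).} By (P1) and \eqref{eq:neutral}, there are $s_k\to\infty$ and $\mu\ne0$ with $P(x,s_k\nu)/s_k\to\mu$. By (P2),
$$\Phi\big(Q(x,0),-P(x,s_k\nu)\big)=(x,-s_k\nu).$$
Since $\Phi$ is globally Lipschitz, these two facts imply that
\begin{equation}\label{eq:limits}
\frac{P(y,p+s_k\nu)}{s_k}\to\mu,\qquad\frac{P(y,p-s_k\mu)}{s_k}\to-\nu,
\end{equation}
locally uniformly in $(y,p)\in\R^{2d}$.

Let $y$ be any point with $\nu\in W(y)$. By \eqref{eq:neutral} and \eqref{eq:limits}, $\mu\in W(Q(y,p))$ for all $p$. Next apply \eqref{eq:loop}, with $y$ fixed, to the parallelogram with corners $p$, $p'$, $p'+s_k\nu$, $p+s_k\nu$. Since $Q(y,\cdot)$ is invariant along $\nu$,
$$\int_{[p,p']}\big(P(y,\cdot+s_k\nu)-P(y,\cdot)\big)\cdot dQ(y,\cdot)=0.$$
Dividing by $s_k$ and taking the limit gives $\mu\cdot Q(y,p')=\mu\cdot Q(y,p)$. The same argument applies to the second limit in \eqref{eq:limits}. Thus
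\begin{align*}
\nu\in W(y)&\ \Longrightarrow\ \mu\in W(Q(y,p))\text{ for all $p$, and $\mu\cdot Q(y,\cdot)$ is constant},\\
\mu\in W(y)&\ \Longrightarrow\ \nu\in W(Q(y,p))\text{ for all $p$, and $\nu\cdot Q(y,\cdot)$ is constant}.
\end{align*}
Consider any sequence of proposals $x=y_0,y_1,y_2,\dots$. Then $\nu\in W(y_n)$ for even $n$ and $\mu\in W(y_n)$ for odd $n$. By (P2), both $y_n$ and $y_{n+2}$ lie in $Q(y_{n+1},\R^d)$. Hence $\nu\cdot y_n=\nu\cdot x$ for even $n$, and $\mu\cdot y_n=\mu\cdot Q(x,0)$ for odd $n$. So $h$ is resonant.

Finally, let $(y,v)=\Phi(x,p)$. Since $\mu\in W(y)$, we have $Q(y,-v-s\mu)=Q(y,-v)=x$. By (P2), $(y,v+s\mu)\in\Phi(\{x\}\times\R^d)$. Thus $(x,\mu)$ is a focus. Exchanging the roles of $\mu$ and $\nu$ shows that $(Q(x,0),\nu)$ is a focus as well.
\end{proof}

\subsection{Counting Resonant Step-sizes}

We first move the foci of all step-sizes to one point. On half of the unit ball around $x$ we have $U\le U(x)+1/2$. Since $e^{-U}$ is integrable, $U(x)\to\infty$ as $|x|\to\infty$. After a translation and the addition of a constant, $U$ therefore belongs to
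$$\Uc:=\{U\in C^1(\R^d)\ :\ U\ge0,\ U(0)=0,\ \nabla U\text{ is $1$-Lipschitz}\}.$$
This class is compact under locally uniform convergence of $U$ and $\nabla U$. Its members satisfy $|\nabla U(q)|\le|q|$, and also $|\nabla U|^2\le2U$ because $U(q-\nabla U(q))\ge0$. Properties (P1)--(P3) hold on all of $\Uc$, since they do not use integrability.

For a potential in $\Uc$, let $\Lambda_h=\Phi_h(\{0\}\times\R^d)$, and define the linear subspace
$$V_h:=\{\mu\ :\ \mu\cdot Q_h(0,\cdot)\equiv0\ \text{ and }\ \Lambda_h+(0,s\mu)\subset\Lambda_h\text{ for all }s\in\R\}.$$

\begin{proposition}\label{prop:blow}
For each $U\in\Uc$ there is $U^\infty\in\Uc$ with the following property. For every $h$ and every focus $(x,\mu)$ of $\Phi_h$, the vector $\mu$ lies in the space $V_h$ of $U^\infty$.
\end{proposition}

\begin{proof}
The potential $r^{-2}U(r\,\cdot)$ lies in $\Uc$, and its leapfrog map is $z\mapsto\Phi_h(rz)/r$. Let $U^\infty$ be a limit of these potentials along a sequence $r\to\infty$. For every $h$, the maps and their inverses converge locally uniformly to those of $U^\infty$. If $(x,\mu)$ is a focus, then $\mu\cdot Q_h(x,rp)$ is constant, and
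$$\Phi_h^{-1}\big(\Phi_h(x,rp)+(0,rs\mu)\big)\in\{x\}\times\R^d.$$
Divide both relations by $r$ and pass to the limit.
\end{proof}

For a Gaussian, the spaces $V_h$ at nearby step-sizes are orthogonal eigenspaces. The next estimate replaces this fact in the nonlinear case.

\begin{proposition}\label{prop:indep}
Let $U\in\Uc$ and $0<h_1<\dots<h_n\le\tau/T$. Set $\delta=T(h_n-h_1)$ and assume that $\kappa:=\sqrt{8\delta}\,e^{3\tau}<1$. Let $\mu_i\in V_{h_i}$ and $\sigma_i=\mu_1+\dots+\mu_i$. Then
\begin{equation}\label{eq:theta}
\theta:=T\sum_{i=1}^{n-1}(h_{i+1}-h_i)\,|\sigma_i|\le\frac{\kappa}{1-\kappa}\,|\sigma_n|.
\end{equation}
In particular, the sum $V_{h_1}+\dots+V_{h_n}$ is direct.
\end{proposition}

\begin{proof}
For the trajectory from $(0,p)$ with step-size $h$, let
$$M=\sum_{j=0}^{T-1}\Big(|p_{j+1/2}|+\tfrac12|\nabla U(q_j)|+\tfrac12|\nabla U(q_{j+1})|\Big).$$
The Cauchy--Schwarz inequality and $|\nabla U|^2\le2U$ give $M\le2\sqrt{T\En}$. For $h,h'\le\tau/T$,
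\begin{equation}\label{eq:speed}
|\Phi_{h'}(0,p)-\Phi_h(0,p)|\le e^\tau M\,|h'-h|,\qquad T\,|\Phi_h(0,p)|\le e^\tau M.
\end{equation}
For the first bound, replace $h$ by $h'$ in one shear at a time, starting from the last, and use (P1). For the second, write $P$ as $p_{j+1/2}$ plus the later momentum updates and average over $j$. Together with $Q=h\sum_jp_{j+1/2}$, this gives $|Q|+|P|\le(h+1/T)M$.

Next, we build a closed Lipschitz curve in $(p,h)$, with $x=0$, and follow its image $z=(Q,P)=\Phi_h(0,p)$. Start at $p=0$ and $h=h_1$, where $z=0$. For $i=1,\dots,n$, make the following moves.
\begin{itemize}
\item \textit{Slide.} Keep $h=h_i$ and move $z$ along the segment to $z+(0,\mu_i)$. The segment lies in $\Lambda_{h_i}$, so by (P1) it comes from a Lipschitz path of momenta $p$.
\item \textit{Transfer} (if $i<n$). Keep $p$ fixed and increase $h$ from $h_i$ to $h_{i+1}$.
\end{itemize}
Then move $p$ to $0$ along a segment, with $h=h_n$. Lastly, return $h$ to $h_1$ with $p=0$; on this part $z=0$ and $\En=0$.

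Let $I=\int\En\,dh$ and $D=e^\tau\int M\,dh$, both taken over the transfers. By Cauchy--Schwarz,
$$D\le2e^\tau\sqrt{\delta I}.$$
By \eqref{eq:speed}, the point $z$ travels a distance of at most $D$ during the transfers. So $|z|\le|\sigma_n|+D$ after the last slide. By (P1), the closing arc has length at most $e^{2\tau}(|\sigma_n|+D)$. The length $\ell$ of the curve $z$, not counting the slides, therefore satisfies
$$\ell\le e^{2\tau}(2D+|\sigma_n|).$$

The position $Q$ is constant during slides and traces a closed curve through $0$, so $|Q|\le\ell/2$ throughout. During the $i$-th slide, $Q\cdot dP=0$ because $Q\perp\mu_i$. By \eqref{eq:loop},
$$I=\oint P\cdot dQ=-\oint Q\cdot dP\le\ell^2/2.$$
The last three displays give $D\le\kappa(D+|\sigma_n|/2)$, that is, $2D\le\kappa|\sigma_n|/(1-\kappa)$.

Finally, $|\sigma_i|\le|z|+D$ during the $i$-th transfer. Integrating this and using the second bound in \eqref{eq:speed} gives $\theta\le(1+\delta)D\le2D$, which proves \eqref{eq:theta}. If $\sigma_n=0$, then all $\sigma_i$ vanish, and so do all $\mu_i$.
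\end{proof}

\begin{theorem}\label{thm:count}
For every $T\ge1$ and $\tau>0$, at most $d\lceil8\tau e^{6\tau}\rceil$ step-sizes with $hT\sqrt L\le\tau$ are resonant. Conclusion (i) of Theorem~\ref{thm:dichotomy} holds for all other step-sizes in this range.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:dichotomy} and Proposition~\ref{prop:blow}, the potential $U^\infty$ has $V_h\ne\{0\}$ at every resonant $h$. Cover $(0,\tau]$ by $\lceil8\tau e^{6\tau}\rceil$ half-open intervals of length $e^{-6\tau}/8$. By Proposition~\ref{prop:indep}, each interval contains at most $d$ values $hT\le\tau$ with $V_h\ne\{0\}$.
\end{proof}

The resonant step-sizes can also be located. If $0\ne\mu\in V_h$, then $(0,\mu)\in\Lambda_h$, so there is a non-zero trajectory with $q_0=q_T=0$. Summation by parts in \eqref{eq:verlet} gives $\sum|q_{j+1}-q_j|^2\le h^2\sum|q_j|^2$. Comparison with the smallest eigenvalue of the discrete Dirichlet Laplacian recovers the threshold of \cite{dgksv}:
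\begin{equation}\label{eq:first}
V_h\ne\{0\}\quad\Longrightarrow\quad h\ge2\sin\frac{\pi}{2T}.
\end{equation}
An upper bound holds under quadratic growth. This covers strongly log-concave targets, and posteriors with a Gaussian prior and a bounded likelihood.

\begin{corollary}
If in addition $U(q)\ge\lambda|q|^2/2-C$ with $\lambda>0$, then for each $T$ only finitely many $h\in(0,\infty)$ are resonant.
\end{corollary}

\begin{proof}
The rescaled limit satisfies $U^\infty(q)\ge\lambda|q|^2/2$. Let $0\ne\mu\in V_h$. Along the slide from $0$ to $(0,\mu)$ we have $dS=P\cdot dQ=0$. The non-zero trajectory above therefore has action zero, so
$$\lambda h^2\sum|q_j|^2\le2h^2\sum U^\infty(q_j)=\sum|q_{j+1}-q_j|^2\le4\sum|q_j|^2.$$
Hence $h^2\le4/\lambda$, and Theorem~\ref{thm:count} applies.
\end{proof}

\subsection{The Sharp Count}

Let $\varphi_t$ be the flow of $\dot q=p$, $\dot p=-\nabla U(q)$. Uniformly over $\Uc$, one leapfrog step from $z$ differs from an Euler step by $O(h^2|z|)$. Consequently, if $U_k\to U$ in $\Uc$, $T_k\to\infty$ and $h_kT_k\to t$, then the leapfrog maps and their inverses converge locally uniformly to $\varphi_t$ and $\varphi_t^{-1}$.

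In particular, $\varphi_t$ satisfies (P1), (P2), and \eqref{eq:loop} without the $dh$ term. \textit{Exact HMC} uses $\varphi_t$ in place of $\Phi_h$, and its kernel is $\rho$-reversible. The proofs of Theorem~\ref{thm:dichotomy} and Proposition~\ref{prop:blow} therefore apply to it unchanged. Define resonant times $t$, and the sets $\Lambda_t^*$ and $V_t^*$, using $\varphi_t$.

\begin{proposition}\label{prop:exact}
Let $U\in\Uc$. If $0\le t_1<\dots<t_n$ and $t_n-t_1<\pi$, then $\sum_i\dim V^*_{t_i}\le d$. Consequently,
\begin{equation}\label{eq:exact}
\sum_{0<t\le\tau}\dim V_t^*\le d\lfloor\tau/\pi\rfloor.
\end{equation}
\end{proposition}

\begin{proof}
Given $\mu_i\in V^*_{t_i}$, start at rest at the origin, follow the flow, and add $\mu_i$ to the momentum at time $t_i$. The state lies in $\Lambda^*_t$ at each time $t$. In particular, $q(t_i)\perp V^*_{t_i}$. The state after the last impulse defines a continuous map
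$$V^*_{t_1}\times\dots\times V^*_{t_n}\to\Lambda^*_{t_n}.$$
Suppose that two such paths $q,\tilde q$ have the same final state, and let $y=q-\tilde q$. Then $y(t_1)=y(t_n)=0$, and the jump of $\dot y$ at $t_i$ is orthogonal to $y(t_i)$. Integration by parts gives
$$\int_{t_1}^{t_n}|\dot y|^2=\int_{t_1}^{t_n}y\cdot\big(\nabla U(q)-\nabla U(\tilde q)\big)\le\int_{t_1}^{t_n}|y|^2.$$
Since $t_n-t_1<\pi$, Wirtinger's inequality forces $y\equiv0$. Hence the first $n-1$ impulses agree. The last ones agree because the final momenta do. So the map is injective. Since $\Lambda^*_{t_n}$ is homeomorphic to $\R^d$, invariance of domain gives the first claim.

As $V_0^*=\R^d$, it follows that $V_t^*=\{0\}$ for $0<t<\pi$. Applying the first claim on $[j\pi,(j+1)\pi)$ for $1\le j\le\lfloor\tau/\pi\rfloor$ gives \eqref{eq:exact}.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\tau>0$.
\begin{itemize}
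\item[(a)] Exact HMC has at most $d\lfloor\tau/\pi\rfloor$ resonant times with $0<t\sqrt L\le\tau$.
\item[(b)] There is $T_0$, depending only on $d$ and $\tau$, such that for all $T\ge T_0$ and all targets, at most $d\lfloor\tau/\pi\rfloor$ step-sizes with $hT\sqrt L\le\tau$ are resonant. For every such $T$, a Gaussian target attains this number.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{eq:exact} applied to $U^\infty$. The last claim in (b) is Example~\ref{ex:gauss}, once $T_0>\tau/\pi$.

Suppose that the bound in (b) fails for arbitrarily large $T$. By Theorem~\ref{thm:dichotomy} and Proposition~\ref{prop:blow}, there are $T_k\to\infty$ and $U_k\in\Uc$, each having $d\lfloor\tau/\pi\rfloor+1$ step-sizes $h\le\tau/T_k$ with $V_h\ne\{0\}$. Pass to a subsequence along which $U_k\to U$ and each of the products $hT_k$ converges. By \eqref{eq:first}, the limits lie in $[\pi,\tau]$. We will show that if $n$ of the products converge to $t$, then $\dim V_t^*\ge n$ for the potential $U$. This contradicts \eqref{eq:exact}.

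Call these step-sizes $h_1<\dots<h_n$, suppressing $k$. In Proposition~\ref{prop:indep} we have $\delta\to0$ and $\kappa\to0$. For large $k$, the sum $V_{h_1}+\dots+V_{h_n}$ thus contains an $n$-dimensional subspace. Along a subsequence, these subspaces converge to an $n$-dimensional space $E$. Any $\mu\in E$ is a limit of sums $\sigma_n=\mu_1+\dots+\mu_n$ with $\mu_i\in V_{h_i}$, and \eqref{eq:theta} gives $\theta\to0$.

By (P1), $M\le2Te^\tau|p|$ and $|p|\le e^\tau|\Phi_h(0,p)|$. With $C=2e^{3\tau}$, \eqref{eq:speed} then yields
\begin{equation}\label{eq:transfer}
|\Phi_{h'}(0,p)-\Phi_h(0,p)|\le CT|h'-h|\min\{|p|,|\Phi_h(0,p)|\}.
\end{equation}
Fix $p$. Since $\mu_i\cdot Q_{h_i}(0,p)=0$, summation by parts gives
$$|\sigma_n\cdot Q_{h_n}(0,p)|=\Big|\sum_{i<n}\sigma_i\cdot\big(Q_{h_{i+1}}(0,p)-Q_{h_i}(0,p)\big)\Big|\le C\theta|p|\to0.$$
So $\mu$ is orthogonal to the position component of $\varphi_t(0,p)$.

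Next, perform the slides and transfers of Proposition~\ref{prop:indep}, starting from $z=\Phi_{h_1}(0,p)$. Write the state after the $i$-th slide as $z+(0,\sigma_i)+w_i$. Then $w_1=0$, and by \eqref{eq:transfer},
$$|w_{i+1}|\le|w_i|+CT(h_{i+1}-h_i)\big(|z|+|\sigma_i|+|w_i|\big).$$
Hence $|w_n|\le Ce^{C\delta}(\delta|z|+\theta)\to0$. The final state lies in $\Lambda_{h_n}$, so in the limit $\varphi_t(0,p)+(0,\mu)\in\Lambda_t^*$. This holds for all $p$ and all $\mu\in E$. Therefore $E\subset V_t^*$.
\end{proof}

\subsection{Two Step-sizes}

It is common to draw $h$ from an interval at each iteration in order to break resonances \cite{neal}. Two values are enough, in any dimension.

\begin{corollary}\label{cor:two}
Let $0<h_1<h_2$ and $\tau=h_2T\sqrt L$, and assume that
$$(h_2-h_1)T\sqrt L<e^{-6\tau}/8.$$
If each iteration uses $h_1$ or $h_2$ according to an independent fair coin, then conclusion (i) of Theorem~\ref{thm:dichotomy} holds.
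\end{corollary}

\begin{proof}
Define $X_n$ for each of the $2^n$ sequences of step-sizes, and maximize $m(x)$ over these sequences as well. Suppose first that $m\equiv d$. Each sequence has positive probability, and the average of the two kernels $A$ is $\rho$-symmetric. So Step 1 in the proof of Theorem~\ref{thm:dichotomy} gives (i).

Otherwise, repeat Step 2, requiring the conditions in the definition of $W_{k+1}$ for both maps. The induction is unchanged, because the rank cannot increase under either map. We obtain subspaces $W$ satisfying \eqref{eq:neutral} for both maps, and a non-zero $\nu\in W(x)$. By the last sentence of Step 3, $(Q_{h_i}(x,0),\nu)$ is a focus of $\Phi_{h_i}$ for $i=1,2$. Proposition~\ref{prop:blow} gives $\nu\in V_{h_1}\cap V_{h_2}$ for $U^\infty$, which contradicts Proposition~\ref{prop:indep}.
\end{proof}

\section{Discussion}

For targets with a Lipschitz gradient, HMC loses irreducibility only by confining some point to two hyperplanes. This occurs on a set of step-sizes that is finite in every bounded range. Flatness comes from a rank argument, the symplectic structure, and the behavior of trajectories at large momentum. The count comes from the action identity \eqref{eq:loop}, in which the derivative with respect to $h$ has a fixed sign.\\

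\textbf{Extensions and Applications}: A constant mass matrix is covered by a linear change of variables. At a non-resonant step-size, the unadjusted chain has at most one stationary law. Since compact sets are small, any geometric drift condition toward a compact set gives geometric ergodicity of either chain \cite[Theorem 15.0.1]{meyn}, with no separate restriction on the trajectory length.\\

\textbf{Limitations}: The results give no mixing rate, and mixing can be slow near a resonance. Without a drift condition, convergence is proved from almost every starting point, although irreducibility holds from every point. The threshold $T_0$ comes from compactness and is not explicit. For smaller $T$, we do not know whether the factor $e^{6\tau}$ can be removed. Lastly, the global Lipschitz bound is used in an essential way, and Example~\ref{ex:circle} shows that singular potentials can have curved traps.

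\begin{thebibliography}{99}
\bibitem{rhmc} N. Bou-Rabee and J. M. Sanz-Serna. Randomized Hamiltonian Monte Carlo. \textit{Ann. Appl. Probab.}, 27, 2017.
\bibitem{cances} E. Canc\`es, F. Legoll, and G. Stoltz. Theoretical and numerical comparison of some sampling methods for molecular dynamics. \textit{ESAIM: M2AN}, 41, 2007.
\bibitem{duane} S. Duane, A. D. Kennedy, B. J. Pendleton, and D. Roweth. Hybrid Monte Carlo. \textit{Phys. Lett. B}, 195, 1987.
\bibitem{dgksv} A. Durmus, S. Gruffaz, M. Kailas, E. Saksman, and M. Vihola. On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn Samplers. arXiv:2307.03460.
\bibitem{dms} A. Durmus, \'E. Moulines, and E. Saksman. On the convergence of Hamiltonian Monte Carlo. arXiv:1705.00166. Published as: Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo. \textit{Ann. Statist.}, 48, 2020.
\bibitem{gruffaz} S. Gruffaz, K. Kim, F. Guehtar, H. Duval-decaix, and P. Trautmann. A theoretical comparison of No-U-Turn Sampler variants: necessary and sufficient convergence conditions and mixing time analysis under Gaussian targets. arXiv:2603.18640.
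\bibitem{nuts} M. D. Hoffman and A. Gelman. The No-U-Turn Sampler: adaptively setting path lengths in Hamiltonian Monte Carlo. \textit{J. Mach. Learn. Res.}, 15, 2014.
\bibitem{jakubczyk} B. Jakubczyk and E. D. Sontag. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. \textit{SIAM J. Control Optim.}, 28, 1990.
\bibitem{krener} A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \textit{SIAM J. Control}, 12, 1974.
\bibitem{livingstone} S. Livingstone, M. Betancourt, S. Byrne, and M. Girolami. On the geometric ergodicity of Hamiltonian Monte Carlo. \textit{Bernoulli}, 25, 2019.
\bibitem{mackenzie} P. B. Mackenzie. An improved hybrid Monte Carlo method. \textit{Phys. Lett. B}, 226, 1989.
\bibitem{marsden} J. E. Marsden and M. West. Discrete mechanics and variational integrators. \textit{Acta Numer.}, 10, 2001.
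\bibitem{meyn} S. Meyn and R. L. Tweedie. \textit{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.
\bibitem{neal} R. M. Neal. MCMC using Hamiltonian dynamics. In \textit{Handbook of Markov Chain Monte Carlo}. Chapman \& Hall/CRC, 2011.
\bibitem{tierney} L. Tierney. Markov chains for exploring posterior distributions. \textit{Ann. Statist.}, 22, 1994.
\end{thebibliography}

\end{document}
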